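# Closed-Loop Resource Allocation for Colocated Model Retraining and Inference Has Minimax Regret $\tilde\Theta(T^{2/3})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server that retrains a drifting model while serving it must divide its resources between the two tasks, without knowing how much accuracy retraining will buy. Cai, Zhou and Huang formulated this nonconcave, time-coupled problem, gave an open-loop algorithm, and left the use of accuracy feedback open. We settle the closed-loop problem, up to logarithmic factors, for stable workloads, which include i.i.d., periodic and Markov-modulated ones. Our polynomial-time algorithm, CLIMB, knows neither the learning curve nor the workload distribution and sees one noisy accuracy value per slot. Over $T$ slots it loses $\tilde O(T^{2/3})$ against the offline optimum, regardless of the number of configurations, so its competitive ratio tends to 1. The exponent $2/3$ is optimal even for concave curves and a constant workload. Every open-loop algorithm loses $\Omega(T)$ in the worst case. The analysis rests on an exact characterization of optimal schedules in the continuous-time problem and on a hidden concavity of its objective.

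## I. Introduction

A model deployed at the edge becomes less accurate as its input drifts. Systems such as Ekya [2] and RECL [3] respond by retraining the model while it is in service. When retraining and inference share a server, resources spent on future accuracy are taken from current requests.

Cai, Zhou and Huang [1] turned this trade-off into an optimization problem. Accuracy is the product of the current inference profit and an unknown *learning curve* $f$, evaluated at the average of all past retraining profits. Their algorithm, ORRIC, never looks at the accuracy it achieves, and its proved competitive ratio stays below 1 however long the system runs. They noted that accuracy can be measured with the teacher model, but found no technique for using this feedback, and posed the closed-loop problem as future work.

Feedback is hard to use because the system runs only once. To learn the value of a retraining level, the scheduler must move its whole historical average to that level. Moreover, the best early decisions depend on parts of the curve that an optimal schedule reaches only at the end. This leads to the question:

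*How close to the offline optimum can a scheduler come if it must learn the value of retraining while it serves?*

We answer it with three contributions.

1. We characterize the optimal schedules of the continuous-time problem by a decreasing price of retraining. We also show that the objective is concave along a suitable way of merging schedules (Section IV).

2. We design CLIMB and prove that its regret against the offline optimum is $\tilde O(T^{2/3})$ on stable workloads. Its competitive ratio on them is $1-\tilde O(T^{-1/3})$. The curve need not be parametric or concave (Sections IV and V).

3. We prove a lower bound of $\Omega(T^{2/3}/\log^{1/3}T)$ for all algorithms, and of $\Omega(T)$ for open-loop algorithms, under the assumptions of [1] (Section V).

## II. Background and Related Works

Two lines of work are relevant: retraining under a resource limit, and learning when actions change the state.

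### A. Retraining under Limited Resources

Ekya [2] and RECL [3] schedule retraining with heuristics. ORRIC [1] has a guarantee for arbitrary workloads, which improves on the ratio $f(0)/f(1)$ obtained by never retraining.

Later work considers related models. Beytur et al. [4] use optimal control to determine when front-loaded training is best, given the expected loss curve. RCCDA [5] schedules updates under a resource budget. Ai et al. [6] optimize retraining and inference jointly in an edge network, and Sima et al. [7] bound the number of retrainings needed in online learning. To our knowledge, no sublinear regret bound was known for the problem of [1].

### B. Learning When Actions Change the State

The closest learning result is due to Agrawal and Tang [8], who study pricing when demand depends on the average of past prices. They show that decreasing prices are nearly optimal and obtain $\tilde O(\sqrt T)$ regret for a four-parameter linear demand model. Khosravi et al. [9] study finitely many arms whose rewards are multiplied by an exponentially averaged state. One of their algorithms estimates the parameters and then plans by dynamic programming.

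Both models are parametric. Without a state, $\tilde O(\sqrt T)$ regret is also possible for an unknown concave function [10]. Our lower bound shows that this rate becomes impossible when an unknown concave curve is combined with an averaged state.

**Remark:** We use several standard tools. The rule that tracks a schedule is Blackwell's approachability rule [11], familiar in networking as a virtual queue [12]. The necessary condition in Theorem 1 is an instance of Pontryagin's principle. Lemma 6 is the usual martingale decomposition for dependent sequences. Optimism and two-point testing are standard in bandit theory [13].

## III. System Model and Problem Formulation

This section states the model of [1] and adds feedback to it.

### A. System Overview

The system runs for a known number $T$ of slots. In slot $t$ the scheduler sees the workload $W_t=(D_t,C_t)$, which consists of the data volume and the available computation. It selects a retraining configuration and an inference configuration, and then receives an accuracy measurement $Y_t\in[0,1]$. A single bit, recording whether one sampled request was answered correctly, is enough. The measurement is not charged to $C_t$. We write $\mathcal H_t$ for the history through slot $t$.

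**Table I: Notations.**

| Notation | Description |
|---|---|
| $a_t,\ b_t,\ x_t$ | retraining profit, inference profit and state in slot $t$ |
| $\alpha,\ \xi$ | planned retraining profit and planned state |
| $f,\ h$ | learning curve and retraining–inference frontier |
| $\Phi,\ \Phi^*$ | continuous-time objective and its maximum |
| $n,\ \varepsilon$ | $\lceil T^{2/3}\rceil$ and $n/T$ |

### B. Resource Allocation Model

There are $M$ retraining configurations with profits $A_i^T$ and unit costs $C_i^T$, and $N$ inference configurations with profits $A_j^I$ and unit costs $C_j^I$. We normalize so that $D_t\in[d,1]$, $A_i^T\in[0,1]$ and $A_j^I\in[\beta,1]$, where $d,\beta>0$. The scheduler picks $(a_t,b_t)$ from the nonempty set

$$F_t=\{(A_i^T,A_j^I):\ D_t(C_i^T+C_j^I)\le C_t\}.$$

Skipping retraining has zero cost and zero profit, so $(a,b)\in F_t$ implies $(0,b)\in F_t$.

**Assumption 1 (stable workload).** *There are a distribution $\pi$ and a number $\omega\ge1$ such that, for every $t$, the signed measure*

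$$G_t=\sum_{u=t}^T\big(\mathrm{Law}(W_u\mid\mathcal H_{t-1})-\pi\big)$$

*almost surely has total variation norm at most $\omega$.*

For an i.i.d. workload we can take $\omega=1$, and for a deterministic workload of period $k$ we can take $\omega=2k$. For a workload driven by an exogenous finite irreducible Markov chain, $\omega$ depends only on the chain.

### C. Long-term Accuracy Model

The *state* is the average past retraining profit:

$$x_1=0,\qquad x_t=\frac{\sum_{u<t}D_ua_u}{\sum_{u<t}D_u}.\tag{1}$$

The problem of [1] is

$$\max_{(a_t,b_t)\in F_t}\ \sum_{t=1}^T D_t\,b_t\,f(x_t).\tag{P}$$

Given $\mathcal H_{t-1}$, $W_t$ and the decision in slot $t$, the measurement $Y_t$ has mean $b_tf(x_t)$.

**Assumption 2.** *The curve $f:[0,1]\to(0,1]$ is continuously differentiable and satisfies $L\le f'/f\le\kappa$, where $0<L\le1\le\kappa$.*

In [1], $f$ is concave with $f(0)>0$ and $f'(1)\ge L$. This implies Assumption 2 with $\kappa=\max\{1,f'(0)/f(0)\}$. Assumption 2 also allows S-shaped curves. It makes $f$ increasing and $\kappa$-Lipschitz.

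The scheduler knows the configurations and the bounds $d,\beta,\omega,L,\kappa$. It knows neither $f$ nor $\pi$.

Put $\Lambda=\omega\kappa\ln T/(d\beta L)$. We write $A\lesssim B$ if $A\le c\Lambda^cB$ for an absolute constant $c$, and $\tilde O(B)$ for a quantity whose absolute value is $\lesssim B$. Nothing hidden depends on $M$ or $N$. We assume $T\ge1000$ and set $n=\lceil T^{2/3}\rceil$ and $\varepsilon=n/T$. Then $n^{-1/2}\le T^{-1/3}\le\varepsilon\le1/8$.

### D. Existing Approaches

Bandit convex optimization does not apply, since the objective of (P) is not concave [1] and the benchmark changes its action over time.

Estimating $f$ first and planning afterwards meets two obstacles. First, uniform accuracy $\eta$ for a Lipschitz curve needs about $\eta^{-3}$ samples, which leads only to regret $T^{3/4}$. Second, the state cannot be set freely. After $n$ slots at one end of its range, coming within $\eta$ of the other end takes on the order of $n/\eta$ slots.

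## IV. Algorithm Design

The design has three steps. (i) Replace (P) by a continuous-time problem (Lemma 1). (ii) Find the structure of that problem (Theorem 1 and Lemma 2), and use it to restrict attention to schedules that are easy to evaluate (Lemma 3). (iii) Raise the state gradually while measuring $f$ (Lemmas 4 and 5), and stop when an optimistic plan makes little use of the unexplored states.

### A. Reduce (P) to a Continuous Problem

In the first $n$ slots the scheduler does not retrain. It then computes

$$\mu=\frac1n\sum_{t\le n}D_t,\qquad K=\frac1{n\mu}\sum_{t\le n}D_t\,\mathrm{conv}F_t,\qquad h(a)=\max\{b:(a,b)\in K\},$$

where the second sum is a Minkowski sum. The frontier $h$ is defined on an interval $[0,a_{\max}]$. It is concave, nonincreasing and piecewise linear, with values in $[\beta,1]$.

A *schedule* is a measurable map $\alpha:(0,1]\to[0,a_{\max}]$. Its state and value are

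$$\xi(s)=\frac1s\int_0^s\alpha(u)\,du,\qquad \Phi(\alpha)=\int_0^1h(\alpha(s))f(\xi(s))\,ds.$$

Let $\Phi^*=\sup_\alpha\Phi(\alpha)$. Slot $t$ corresponds to the interval $((t-1)/T,t/T]$.

In each slot $t>n$ the scheduler has a *target* $\alpha_t\in[0,a_{\max}]$, determined by $\mathcal H_{t-1}$. It follows the targets with a two-dimensional queue, starting from $Z_{n+1}=0$:

$$(a_t,b_t)\in\arg\max_{v\in F_t}\langle Z_t,v\rangle,\qquad Z_{t+1}=Z_t+\mu\,(\alpha_t,h(\alpha_t))-D_t\,(a_t,b_t).\tag{2}$$

Set $\alpha_t=0$ for $t\le n$. The planned states are $\xi_1=0$ and $\xi_t=\frac1{t-1}\sum_{u<t}\alpha_u$.

**Lemma 1.** *Let $\mathrm{OPT}$ be the offline optimum of (P), and $\mathrm{ALG}$ the value obtained by (2). With probability at least $1-1/(2T)$:*

1. *$|x_t-\xi_t|\lesssim\varepsilon$ for all $t$.*
2. *$\mathrm{ALG}\ge\mu T\Phi(\alpha)-\tilde O(\varepsilon T)$ for every schedule $\alpha$ whose slot averages are the targets.*
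3. *$\mathrm{OPT}\le\mu T\Phi^*+\tilde O(\varepsilon T)$.*

The proof is in Appendix A.

The states of two schedules $\alpha,\tilde\alpha$ differ at time $s$ by at most $\min\{1,\|\alpha-\tilde\alpha\|_1/s\}$. Integrating gives

$$|\Phi(\alpha)-\Phi(\tilde\alpha)|\le\|h(\alpha)-h(\tilde\alpha)\|_1+\kappa\|\alpha-\tilde\alpha\|_1\ln T+\kappa/T.\tag{3}$$

### B. Deal with the Nonconcave Objective

For $p\ge0$, let $H(p)=\max_a\{h(a)+pa\}$ and let $q(p)$ be the smallest maximizer. The function $q$ is a nondecreasing step function, and the maximizer is unique for all but finitely many $p$. Define the *price* of a schedule by

$$p(s)=\frac{\lambda(s)}{f(\xi(s))},\qquad \lambda(s)=\int_s^1h(\alpha(u))f'(\xi(u))\frac{du}{u}.\tag{4}$$

**Theorem 1.** *An optimal schedule exists. A schedule is optimal if and only if $\alpha(s)$ maximizes $h(a)+p(s)a$ for almost every $s$. In that case, almost everywhere, $\alpha=q(p)$ and*

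$$L\beta\le-s\,p'(s)\le\kappa.\tag{5}$$

**Insight:** Although $\Phi$ is not concave, its first-order condition is sufficient. The optimal price has order $\ln(1/s)$, so the shift from retraining to inference advocated in [1] is the right behavior. Its timing depends on the whole curve. The proof is in Appendix B.

The next lemma is the hidden concavity. It interleaves two schedules in decreasing order of their states.

**Lemma 2 (merging).** *Let $\alpha^1,\alpha^2$ be nonincreasing schedules with values in $[0,\bar a]$, and let $0<\gamma\le1$. There is a schedule $\alpha=\mathrm{Merge}(\alpha^1,\alpha^2,\gamma)$ with values in $[0,\bar a]$ such that*

$$\Phi(\alpha)\ge(1-\gamma)\Phi(\alpha^1)+\gamma\Phi(\alpha^2),\qquad \xi(\gamma\tau)\ge\xi^2(\tau)\quad\text{for all }\tau\in(0,1].$$

*Proof.* If $\gamma=1$, take $\alpha^2$. Otherwise put $\gamma_1=1-\gamma$ and $\gamma_2=\gamma$. Each state $\xi^i$ is continuous and nonincreasing. Let $\ell_i(y)$ and $\ell_i^+(y)$ be the lengths of $\{\xi^i\ge y\}$ and $\{\xi^i>y\}$.

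For $s\in(0,1]$, let $y(s)$ be the largest $y$ with $\sum_i\gamma_i\ell_i(y)\ge s$. Then $\sum_i\gamma_i\ell_i^+(y(s))\le s$. We can therefore choose

$$u_i(s)\in[\ell_i^+(y(s)),\ \ell_i(y(s))]\quad\text{with}\quad\gamma_1u_1(s)+\gamma_2u_2(s)=s,$$

taking $u_1(s)$ as large as possible. Both clocks $u_i$ are nondecreasing, hence Lipschitz, and run from 0 to 1. Define

$$\alpha(s)=\sum_i\gamma_iu_i'(s)\,\alpha^i(u_i(s)).$$

This is a convex combination for almost every $s$. Integrating, and using $u_i\le\ell_i(y(s))$, gives

$$s\,\xi(s)=\sum_i\gamma_iu_i\,\xi^i(u_i)\ge s\,y(s).$$

Since $y(\gamma\tau)\ge\xi^2(\tau)$, the second claim follows.

For almost every $s$ with $u_i'(s)>0$ we have $0<u_i(s)<1$. For such $s$, the bound $u_i\ge\ell_i^+(y(s))$ gives $\xi^i(u_i)\le y(s)\le\xi(s)$. Concavity of $h$ and monotonicity of $f$ now yield

$$h(\alpha)f(\xi)\ge\sum_i\gamma_iu_i'\,h(\alpha^i(u_i))\,f(\xi^i(u_i)).$$

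Integrating proves the first claim. ∎

By (5), an optimal state can linger only near a few points, and these can be computed without knowing $f$. Let $P$ be the smallest multiple of $L\beta$ with $P\ge\kappa\ln T$. Define the *landmarks* and the cap by

$$\mathcal Q=\{q(0),q(L\beta),q(2L\beta),\dots,q(P)\},\qquad \bar a=q(P).$$

Then $|\mathcal Q|\lesssim1$. Since $\bar a$ maximizes the concave function $h(a)+Pa$, the frontier $h$ is $P$-Lipschitz on $[0,\bar a]$.

Call a schedule *regular* if it is nonincreasing, is constant on each slot, takes values in $[0,\bar a]\cap\frac1T\mathbb Z$, and satisfies

$$\operatorname{dist}(\alpha(s),\mathcal Q)\le3(\xi(s)-\alpha(s))+\varepsilon\quad\text{for all }s\in[\varepsilon,1].\tag{6}$$

Since $\xi$ is nonincreasing, it suffices to check (6) at the right ends of slots.

**Lemma 3.** *Some regular schedule has value at least $\Phi^*-\tilde O(1/T)$.*

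*Proof.* Let $p$ be the price of an optimal schedule, and put $\alpha^\circ=q(\min\{p,P\})$. By (5) and $p(1)=0$, we have $p(s)\le P$ for $s\ge1/T$. So $\alpha^\circ$ differs from the optimal schedule only on a set of measure at most $1/T$.

Fix $s$, and round $\min\{p(s),P\}$ up to a multiple $\bar p$ of $L\beta$. By (5), $p(u)\ge p(s)+L\beta\ge\bar p$ for $u\le s/e$. Hence $\alpha^\circ(u)\ge q(\bar p)\ge\alpha^\circ(s)$ for these $u$. As $\alpha^\circ$ is nonincreasing,

$$\operatorname{dist}(\alpha^\circ(s),\mathcal Q)\le q(\bar p)-\alpha^\circ(s)\le e\,(\xi^\circ(s)-\alpha^\circ(s)).$$

Now put $\alpha(s)=\lfloor T\alpha^\circ(\lceil sT\rceil/T)\rfloor/T$. Then $\alpha\le\alpha^\circ$ and $\|\alpha^\circ-\alpha\|_1\le2/T$. At a right end $s\ge\varepsilon$ of a slot,

$$\alpha^\circ-\alpha\le1/T\le\varepsilon^2,\qquad \xi^\circ-\xi\le2/(\varepsilon T)\le2\varepsilon^2.$$

Thus $\operatorname{dist}(\alpha,\mathcal Q)\le3(\xi-\alpha)+7\varepsilon^2$ there, which gives (6). Two applications of (3) bound the loss in value. ∎

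### C. Closed-Loop Inference and Model-Retraining Balancing (CLIMB)

If $\bar a=0$, all targets are set to zero. Assume from now on that $\bar a>0$.

Cut $[0,\bar a)$ at the points $y\pm2^i\varepsilon$, for $y\in\mathcal Q$ and integers $i\ge0$. This gives $R\lesssim1$ half-open *cells*. Considering the cuts around the landmark nearest to $x$ shows that

$$|I|\le2\varepsilon+\operatorname{dist}(x,\mathcal Q)\quad\text{for every cell }I\text{ and every }x\in I.\tag{7}$$

A cell is *short* if $|I|\le7\varepsilon$, and *long* otherwise.

From slot $n+1$ the scheduler *climbs* through the cells. If $\xi_t\in I=[l,r)$, it sets

$$\xi_{t+1}=\min\Big\{\xi_t+\frac{|I|}n,\ \ r,\ \ \xi_t+\frac{\bar a-\xi_t}t\Big\},\qquad \alpha_t=\xi_t+t(\xi_{t+1}-\xi_t).\tag{8}$$

This agrees with the definition of the planned states. It keeps $\alpha_t\in[0,\bar a]$ and $\xi_t<\xi_{t+1}<\bar a$.

The climb is reviewed after slots $t_k=2^kn$, for $k\ge1$. Put $s_k=t_k/T=2^k\varepsilon$. Let $z_k$ be the left end of the cell containing $\xi_{t_k+1}$, so that every cell below $z_k$ has been crossed.

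**Lemma 4.** *While the climb lasts,*

$$\sum_{u\le t}(\bar a-\alpha_u)=t(\bar a-\xi_{t+1})\le3Rn,\qquad \bar a-z_k\lesssim2^{-k}.\tag{9}$$

*Proof.* In each cell, the first term of (8) attains the minimum at most $n$ times and the second at most once. In all other climbing slots, $\alpha_t=\bar a$. Counting the initial slots too, at most $n+R(n+1)\le3Rn$ targets differ from $\bar a$.

Since $\bar a\in\mathcal Q$, (7) gives $\bar a-z_k\le2\varepsilon+2(\bar a-\xi_{t_k+1})$. Finally, $t_k\le T$ implies $\varepsilon\le2^{-k}$. ∎

Record the measurements as the step function $g(x)=Y_t/b_t$ for $x\in[\xi_t,\xi_{t+1})$. Let $\bar Y_k$ be the average of $Y_t/b_t$ over $t_k-n<t\le t_k$. At review $k$, the estimate of $f$ is

$$\hat f_k(x)=\begin{cases}g(x)&\text{if $x$ lies in a long cell below $z_k$},\\ \frac1{|I|}\int_Ig&\text{if $x$ lies in a short cell $I$ below $z_k$},\\ \bar Y_k+\Gamma2^{-k}&\text{if }x\in[z_k,\bar a].\end{cases}$$

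Here $\Gamma=c\Lambda^c$ for a sufficiently large absolute constant $c$. Let $\hat\Phi_k$ be $\Phi$ with $\hat f_k$ in place of $f$. Let $\tau_k(\alpha)$ be the length of $\{s:\xi(s)\ge z_k\}$.

**Lemma 5.** *With probability at least $1-1/T$, the conclusions of Lemma 1 hold and, at every review $k$, every regular schedule satisfies*

$$\Phi(\alpha)-\hat\Phi_k(\alpha)\lesssim\varepsilon,\qquad \hat\Phi_k(\alpha)-\Phi(\alpha)\lesssim\varepsilon\Big(1+\frac{\tau_k(\alpha)}{s_k}\Big).\tag{10}$$

The proof is in Appendix C. On long cells, $\hat f_k$ consists of raw measurements and can be inaccurate at every point. Regular schedules cross these cells evenly enough to average out the noise.

---

**Algorithm 1: CLIMB**

1. Serve the first $n$ slots without retraining. Compute $\mu$, $h$, $\mathcal Q$ and the cells. Follow all later targets by rule (2).
2. For $k=1,2,\dots$:
   - Use the targets (8) through slot $t_k$.
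   - Find a regular schedule $\alpha^{(k)}$ maximizing $\hat\Phi_k$, and put $\tau_k=\tau_k(\alpha^{(k)})$.
   - If $\tau_k<2s_k$, leave the loop.
3. If $k=1$, put $\alpha^\star=\alpha^{(1)}$. Otherwise put $\alpha^\star=\mathrm{Merge}(\alpha^{(k)},\alpha^{(k-1)},s_k/\tau_{k-1})$.
4. In each slot $t>t_k$, use the average of $\alpha^\star$ over that slot as the target.

---

The loop continues only if $s_{k+1}\le\tau_k\le1$. Hence every review falls within the horizon, and the weight in step 3 is at most 1.

**Remark:** CLIMB uses a number of real arithmetic operations, including square roots, that is polynomial in $T$, $M$ and $N$. Each of its $O(\log T)$ plans is a dynamic program over the $O(T^4)$ triples (slot, cumulative retraining, current level). The states of regular schedules have the form $a+m/s$ on each slot, so the clocks in Lemma 2 are found by solving quadratic equations. We have not optimized the running time.

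## V. Performance Analysis

**Definition 1.** *The regret of an algorithm is $\mathbb E[\mathrm{OPT}-\mathrm{ALG}]$, where $\mathrm{OPT}$ knows $f$ and the entire realized workload. An algorithm is open-loop if its decisions do not depend on the measurements.*

**Theorem 2.** *Under Assumptions 1 and 2, CLIMB satisfies $\mathrm{OPT}-\mathrm{ALG}\lesssim T^{2/3}$ with probability at least $1-1/T$. In particular, its regret is $\tilde O(T^{2/3})$.*

*Proof.* If $\bar a=0$, the only regular schedule is zero, and Lemmas 1 and 3 give the result. Otherwise, work on the event of Lemma 5. Compare $\alpha^{(j)}$ with the schedule of Lemma 3 and apply both parts of (10). At every review $j$ this gives

$$\Phi^*-\Phi(\alpha^{(j)})\lesssim\varepsilon\,(1+\tau_j/s_j).\tag{11}$$

Let $k$ be the last review.

*The final plan is nearly optimal.* Since $\tau_k<2s_k$, (11) gives $\Phi^*-\Phi(\alpha^{(k)})\lesssim\varepsilon$. This covers $k=1$. For $k>1$, put $\gamma=s_k/\tau_{k-1}$. Then $\gamma\tau_{k-1}/s_{k-1}=2$, so Lemma 2 and (11) give

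$$\Phi^*-\Phi(\alpha^\star)\lesssim\varepsilon+\gamma\varepsilon\,(1+\tau_{k-1}/s_{k-1})\lesssim\varepsilon.$$

*The climb is close to the beginning of that plan.* For $k>1$, Lemma 2 gives $\xi^\star(s_k)\ge\xi^{(k-1)}(\tau_{k-1})\ge z_{k-1}$. By (9),

$$\int_0^{s_k}(\bar a-\alpha^\star)\le s_k(\bar a-z_{k-1})\lesssim\varepsilon.$$

For $k=1$ this integral is at most $s_1=2\varepsilon$.

Let $\tilde\alpha$ equal the targets actually used up to time $s_k$, and $\alpha^\star$ afterwards. By (9), $\int_0^{s_k}(\bar a-\tilde\alpha)\le3R\varepsilon$. Both schedules take values in $[0,\bar a]$, so $\|\tilde\alpha-\alpha^\star\|_1\lesssim\varepsilon$. Since $h$ is $P$-Lipschitz there, (3) yields $\Phi^*-\Phi(\tilde\alpha)\lesssim\varepsilon$.

The slot averages of $\tilde\alpha$ are the targets, so Lemma 1 gives $\mathrm{OPT}-\mathrm{ALG}\lesssim\varepsilon T=n$. The failure event adds at most 1 to the expectation. ∎

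**Insight:** The climb may last a constant fraction of the horizon, so its cost cannot be bounded by its length. It continues only while an optimistic plan stays at high states for a long time. Merging in the right share of that plan produces a nearly optimal schedule that begins almost as the climb did.

For a fixed curve and workload process, the bounds $\omega,\kappa,L$ need not be known. Running CLIMB with $\omega=\kappa=1/L=\ln T$ is valid for all large $T$ and changes only the logarithmic factors.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all large $T$:*

1. *Every algorithm has regret at least $c\,T^{2/3}/(\ln T)^{1/3}$ on some instance.*
2. *Every open-loop algorithm has regret at least $c\,T$ on some instance.*

*The instances have a constant known workload and a concave curve, with $\beta=1/2$, $L=1/3$ and $\kappa=10^5$. The bounds hold for randomized algorithms that are told $f(1)$ and $f'(1)$.*

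**Insight:** Take two curves that differ by about $\delta$, and only at states below about $\delta$. They call for early retraining periods whose lengths differ by about $\delta T$. Telling them apart takes about $\delta^{-2}$ slots, and postponed retraining is worth less. At $\delta\approx T^{-1/3}$, the evidence arrives too late. The proof is in Appendix D. As usual for minimax bounds, the hard instances depend on $T$.

**Corollary 1.** *Fix $\omega$, $d$, $\beta\le1/2$, $L\le1/3$ and $\kappa\ge10^5$. The minimax regret of (P) is $\tilde\Theta(T^{2/3})$ with feedback and $\Theta(T)$ without it, whether or not $f$ is required to be concave. Moreover, under Assumptions 1 and 2 with any parameters, CLIMB satisfies*

$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\ge1-\frac{\tilde O(T^{-1/3})}{f(0)}$$

*with probability at least $1-1/T$.*

*Proof.* Combine Theorems 2 and 3 with $d\beta f(0)T\le\mathrm{OPT}\le T$. ∎

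**Insight:** On stable workloads, feedback is both necessary and sufficient to guarantee a ratio tending to 1. No retuning of ORRIC, or of any other open-loop rule, can provide that guarantee.

## VI. Conclusion

We determined the cost of learning the value of retraining while serving a model. On stable workloads it is $T^{2/3}$ up to logarithmic factors, and a polynomial-time scheduler attains this rate on a single run.

The results are theoretical, and the constants are large. Theorem 2 does not cover adversarial workloads, for which the guarantee of [1] still applies. We leave open the optimal rate for curves with flat parts, and for the windowed and discounted averages suggested in [1].

## Appendix

### A. Proof of Lemma 1

For a measure $\nu$, write $\nu\phi=\int\phi\,d\nu$.

**Lemma 6.** *Let $\phi_t$ be a function of the workload, determined by $\mathcal H_{t-1}$, with $\|\phi_t\|_\infty\le2$. With probability at least $1-T^{-4}$, for all $t'\le t''$,*

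$$\Big|\sum_{t=t'}^{t''}(\phi_t(W_t)-\pi\phi_t)\Big|\lesssim\sqrt{t''-t'+1}+\sum_{t=t'}^{t''-1}\|\phi_{t+1}-\phi_t\|_\infty.$$

*Proof.* Put $G_{T+1}=0$. By the tower property,

$$\phi_t(W_t)-\pi\phi_t+G_{t+1}\phi_t-G_t\phi_t$$

is a martingale difference, and it is bounded by $4+4\omega$. Azuma's inequality and a union bound show that its sums over all intervals are $\tilde O(\sqrt{t''-t'+1})$. The remaining terms sum to

$$G_{t'}\phi_{t'}-G_{t''+1}\phi_{t''}+\sum_{t=t'}^{t''-1}G_{t+1}(\phi_{t+1}-\phi_t),$$

which is bounded by Assumption 1. ∎

*Workload averages.* For a unit vector $w\in\mathbb R^2$, let $\sigma_t(w)=D_t\max_{v\in F_t}\langle w,v\rangle$, and let $\bar\sigma(w)$ be its mean under $\pi$. These functions are bounded by $\sqrt2$ and are $\sqrt2$-Lipschitz in $w$.

Divide time into blocks of $n$ slots. Apply Lemma 6 to the data volume and to each $w$ in a $1/T$-net of the circle. For all complete blocks $B$, all $w$ and all $t\ge n$, we obtain

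$$\Big|\frac1n\sum_{u\in B}\sigma_u(w)-\bar\sigma(w)\Big|\lesssim\varepsilon,\qquad\Big|\sum_{u\le t}D_u-\mu t\Big|\lesssim\varepsilon t.\tag{12}$$

For the first block, the average of $\sigma_u$ is the support function of $\mu K$. Hence this support function is within $\tilde O(\varepsilon)$ of $\bar\sigma$. It follows that, for any feasible decisions, the average of $D_u(a_u,b_u)$ over any complete block is within distance $\tilde O(\varepsilon)$ of $\mu K$.

*The queue.* Put $w_u=Z_u/|Z_u|$, using a fixed unit vector if $u\le n$ or $Z_u=0$. Each increment of $Z$ has norm at most $\sqrt2$. For $Z_u\ne0$, rule (2) therefore gives

$$\begin{aligned}|Z_{u+1}|&\le|Z_u|+\langle w_u,Z_{u+1}-Z_u\rangle+1/|Z_u|\\&\le|Z_u|+\bar\sigma(w_u)-\sigma_u(w_u)+\tilde O(\varepsilon)+1/|Z_u|.\end{aligned}$$

Fix $t>n$, and let $t_0\le t$ be the last index with $|Z_{t_0}|\le\sqrt t$. For $t_0<u<t$ we have $1/|Z_u|\le1/\sqrt t$ and $|w_{u+1}-w_u|\le3/\sqrt t$. Sum the inequality over these $u$, and apply Lemma 6 to the sequence of directions $w_u$. This gives

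$$|Z_t|\lesssim\sqrt t+\varepsilon t\lesssim\varepsilon t.\tag{13}$$

All uses of Lemma 6 together fail with probability at most $1/(2T)$.

*Claim 1.* Both states vanish for $t\le n+1$. For later $t$, (12) and (13) show that the numerator of (1) is $\mu(t-1)\xi_t+\tilde O(\varepsilon t)$ and the denominator is $\mu(t-1)+\tilde O(\varepsilon t)$. The denominator is also at least $d(t-1)$. The claim follows.

*Claim 2.* By Claim 1, replacing $x_t$ by $\xi_t$ changes $\mathrm{ALG}$ by $\tilde O(\varepsilon T)$. Since $|\xi_{t+1}-\xi_t|\le1/t$, summation by parts and (13) give

$$\sum_{t>n}\big(\mu h(\alpha_t)-D_tb_t\big)f(\xi_t)\le|Z_{T+1}|+\sum_{n<t<T}\frac\kappa t\,|Z_{t+1}|\lesssim\varepsilon T.$$

The first $n$ slots add at most $n=\varepsilon T$ to this difference. On slot $t$ we have $|\xi(s)-\xi_t|\le1/t$. Jensen's inequality for $h$ then gives $\sum_th(\alpha_t)f(\xi_t)\ge T\Phi(\alpha)-\tilde O(1)$.

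*Claim 3.* Take offline optimal decisions. For the $j$th complete block, choose $(\tilde a_j,\tilde b_j)\in K$ such that $\mu(\tilde a_j,\tilde b_j)$ is within $\tilde O(\varepsilon)$ of the block average of $D_t(a_t,b_t)$. Let $\alpha$ equal $\tilde a_j$ on block $j$, and zero on the incomplete block.

At block boundaries, the true state and $\xi$ differ by $\tilde O(\varepsilon)$, as in Claim 1. Within block $j$, each moves by $\tilde O(1/j)$. Since $\tilde b_j\le h(\tilde a_j)$, the reward in block $j$ is at most

$$\mu T\int_{(j-1)\varepsilon}^{j\varepsilon}h(\alpha)f(\xi)\,ds+\tilde O(n\varepsilon+n/j).$$

Sum over $j$, and add at most $n$ for the incomplete block. ∎

### B. Proof of Theorem 1

*Existence.* A maximizing sequence $\alpha^j$ has a subsequence that converges weakly in $L^2$ to a schedule $\alpha$. The states converge pointwise, so $\Phi(\alpha^j)-\int h(\alpha^j)f(\xi)\to0$. For fixed $\xi$, the functional $\tilde\alpha\mapsto\int h(\tilde\alpha)f(\xi)$ is concave and continuous, hence weakly upper semicontinuous. Thus $\alpha$ is optimal.

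*Necessity.* Let $\alpha$ be optimal, and let $\tilde\alpha$ be any schedule. For $\eta\in[0,1]$, concavity of $h$ gives

$$\Phi(\alpha)\ge\Phi((1-\eta)\alpha+\eta\tilde\alpha)\ge\int\big[(1-\eta)h(\alpha)+\eta h(\tilde\alpha)\big]f\big(\xi+\eta(\tilde\xi-\xi)\big),$$

with equality at $\eta=0$. Differentiating at 0 and applying Fubini's theorem gives

$$\int f(\xi)\big[h(\tilde\alpha)+p\tilde\alpha-h(\alpha)-p\alpha\big]\le0.$$

Taking $\tilde\alpha=q(p)$ shows that $\alpha$ is a maximizer almost everywhere.

*Consequences of the condition.* Let $\alpha$ be any schedule that satisfies the condition. Since $s\xi'=\alpha-\xi$, differentiating (4) gives

$$-sp'=\frac{f'(\xi)}{f(\xi)}\big[h(\alpha)+p(\alpha-\xi)\big]=\frac{f'(\xi)}{f(\xi)}\big[H(p)-p\xi\big].\tag{14}$$

The bracket is at least $h(\xi)\ge\beta$. So $p$ is strictly decreasing, and $\alpha=q(p)$ almost everywhere. Hence $\alpha$ is nonincreasing, $\alpha\le\xi$, and the bracket is at most 1. This proves (5).

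*Sufficiency.* Put $V(s)=f(\xi)[H(p)-p\xi]$. Almost everywhere $H'(p)=\alpha$, so (14) gives

$$V'=-\lambda\xi',\qquad(sV)'=h(\alpha)f(\xi).$$

Since $V$ is bounded, $\Phi(\alpha)=V(1)=f(\xi(1))h(0)$.

By (5), $p(s)\to\infty$ as $s\to0$. So $\xi=a_{\max}$ on a maximal interval $(0,s_0]$, and $\xi$ is strictly decreasing on $[s_0,1]$. Define a continuous function $\chi\ge0$ by $\chi(\xi(s))=\lambda(s)$ for $s\in[s_0,1]$, and $\chi=0$ below $\xi(1)$. Put $U(y)=V(1)-\int_0^y\chi$. Then $U(\xi(s))=V(s)$ on $[s_0,1]$.

For all $a,y\in[0,a_{\max}]$,

$$U(y)+(a-y)U'(y)\ge h(a)f(y).$$

Indeed, for $y=\xi(s)$ with $s\ge s_0$, the left side equals $f(y)[H(p(s))-p(s)a]$. For $y<\xi(1)$, it equals $f(\xi(1))h(0)$.

Any schedule $\tilde\alpha$ therefore satisfies $(sU(\tilde\xi))'\ge h(\tilde\alpha)f(\tilde\xi)$. Integrating gives $\Phi(\tilde\alpha)\le U(\tilde\xi(1))\le V(1)=\Phi(\alpha)$. ∎

### C. Proof of Lemma 5

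*Noise.* The variables $\zeta_t=Y_t/b_t-f(x_t)$ are martingale differences bounded by $1/\beta$. Let $\Delta_t$ be the increments $\xi_{t+1}-\xi_t$ that (8) would produce if the climb never stopped. They are determined by the first $n$ slots. By Azuma's inequality, with probability at least $1-1/(2T)$, every interval $S$ of slots after $n$ satisfies

$$\Big|\sum_{t\in S}\zeta_t\Big|\lesssim|S|^{1/2},\qquad\Big|\sum_{t\in S}\Delta_t\zeta_t\Big|\lesssim\Big(\sum_{t\in S}\Delta_t^2\Big)^{1/2}.$$

Assume this event and that of Lemma 1.

For a crossed cell $I=[l,r)$, put $E(y)=\int_l^y(g-f)$. Within $I$ we have $\Delta_t\le|I|/n$ and $\sum\Delta_t=|I|$, so $\sum\Delta_t^2\le|I|^2/n$. Also $|f(x_t)-f(x)|\lesssim\varepsilon$ for $x\in[\xi_t,\xi_{t+1})$. A final partial step contributes at most $|I|/(n\beta)$. Hence

$$\sup_{l\le y\le r}|E(y)|\lesssim\varepsilon|I|.\tag{15}$$

Fix a regular schedule. We split

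$$\hat\Phi_k(\alpha)-\Phi(\alpha)=\int_0^1 h(\alpha)\,(\hat f_k-f)(\xi)\,ds$$

according to the position of $\xi(s)$.

*States at least $z_k$.* The slots defining $\bar Y_k$ have $t-1\ge t_k/2$, so $\bar a-\xi_t\lesssim2^{-k}$ by (9). We also have $\bar a-z_k\lesssim2^{-k}$ and $\varepsilon\le2^{-k}$. Thus $|\bar Y_k-f(x)|\lesssim2^{-k}$ on $[z_k,\bar a]$.

The hidden factor does not depend on $\Gamma$, and we choose $\Gamma$ to exceed it. Then $0\le\hat f_k-f\le2\Gamma2^{-k}$ on this interval. These states contribute between 0 and $2\Gamma\varepsilon\,\tau_k(\alpha)/s_k$.

It remains to show that the states below $z_k$ contribute $\tilde O(\varepsilon)$. Among these, the times $s<\varepsilon$ contribute at most $\varepsilon/\beta$ in absolute value.

*Short cells.* By (15) and the Lipschitz bound, $|\hat f_k-f|\lesssim\varepsilon$ on every short cell.

*Long cells.* Let $I$ be long. The times $s\ge\varepsilon$ with $\xi(s)\in I$ form an interval $S$. On $S$, (6) and (7) give $|I|\le3\varepsilon+4(\xi-\alpha)$, so $\xi-\alpha\ge|I|/7>\varepsilon$. Define

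$$m(s)=s(\xi(s)-\alpha(s))=\int_0^s(\alpha(u)-\alpha(s))\,du,\qquad w(s)=\frac{s^2h(\alpha(s))}{m(s)}.$$

Then $w\le7/|I|$ on $S$. The functions $s^2$, $h(\alpha)$ and $m$ are nondecreasing. On $S$ they take values in $[\varepsilon^2,1]$, $[\beta,1]$ and $[\varepsilon^2,1]$, respectively. So $\ln w$ has total variation at most $\ln(1/(\beta\varepsilon^4))$, and $w$ has total variation $\mathrm{TV}(w)\lesssim1/|I|$.

Since $\xi'=-m/s^2$, integration by parts and (15) give

$$\Big|\int_Sh(\alpha)(g-f)(\xi)\,ds\Big|=\Big|\int_Sw\,\frac{d}{ds}E(\xi(s))\,ds\Big|\le\big(2\sup w+\mathrm{TV}(w)\big)\sup|E|\lesssim\varepsilon.$$

Summing over at most $R\lesssim1$ cells proves (10). The event used does not depend on $\alpha$. ∎

### D. Proof of Theorem 3

*The instances.* Let $m$ be an integer with $1\le m\le e^{-41}T$. Put

$$B=120m,\qquad\delta=B/T,\qquad\rho=1/\ln(T/m),\qquad t^*=\lceil e^{40}m\rceil.$$

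The retraining profits are $0,\rho,1$, with costs $0,1,3$. The inference profits are $\frac12,1$, with costs $1,2$. Take $D_t=1$ and $C_t=2$, so that

$$F_t=\{(0,\tfrac12),\ (0,1),\ (\rho,\tfrac12)\}.$$

The measurements are Bernoulli. For $\nu\in\{0,1\}$, define

$$f_\nu(x)=\frac12+\frac x4-\frac{\nu\rho}4\,\psi(x/\rho),\qquad\psi(y)=10^4\,\delta\,\max\{0,\,1-y/\delta\}^2.$$

We have $0\le\psi\le1$. Both curves are concave and continuously differentiable, take values in $[\frac14,\frac34]$, and satisfy $\frac13\le f_\nu'/f_\nu\le10^5$. They coincide near $x=1$.

*The loss.* Write the total reward as $T/2-\rho\ell/4$. Let $\mathcal R$ be the set of retraining slots, and put $y_t=x_t/\rho$. The reward is at most

$$\sum_tf_\nu(x_t)-\frac12\sum_{t\in\mathcal R}f_\nu(x_t),$$

with equality if $(0,\frac12)$ is never used. Moreover, $\sum_ty_t=\sum_{t\in\mathcal R}\sum_{u=t}^{T-1}1/u$, and the inner sum lies between $\ln(T/t)$ and $\ln(T/t)+1$. Substituting $1/\rho=\ln(T/m)$ gives

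$$\ell\ge\sum_{t\in\mathcal R}\Big(\ln\frac tm+e_t\Big)+\nu\sum_t\psi(y_t),\qquad|e_t|\le2,\tag{16}$$

with equality in the same case.

Since $X!\ge(X/e)^X$, any $X$ distinct slots contribute at least $X(\ln(X/m)-3)$ to the first sum. This quantity is always at least $-e^2m\ge-B$. It is at least $X$ when $X\ge B/2$, because $60>e^4$.

Let $\mathcal A$ be the event that the algorithm retrains at least $B/2$ times in the first $t^*$ slots.

*Under $f_0$.* Always choosing $(0,1)$ gives $\ell=0$. On $\mathcal A$, the algorithm has $\ell\ge B/2$. So $\mathrm{OPT}-\mathrm{ALG}\ge\rho B/8$ on $\mathcal A$.

*Under $f_1$.* Retraining in exactly the first $B$ slots, and choosing $(0,1)$ afterwards, keeps $y_t\ge\delta$ for $t\ge2$. This gives $\ell\le B(\ln120+2)+1\le7B$. Outside $\mathcal A$ there are two cases.

- If $|\mathcal R|\ge3B/4$, at least $B/4$ retraining slots come after $t^*$. Each contributes at least 38 to (16), so $\ell\ge38B/4-B\ge8B$.
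- If $|\mathcal R|<3B/4$, then $y_t\le0.9\delta$ whenever $t-1\ge5T/6$. There are at least $T/10$ such slots, each with $\psi(y_t)\ge100\delta$. So $\ell\ge10B-B\ge8B$.

Hence $\mathrm{OPT}-\mathrm{ALG}\ge\rho B/4$ outside $\mathcal A$.

Since $\mathrm{OPT}\ge\mathrm{ALG}$ on every run, the larger of the two regrets is at least

$$\frac{\rho B}{16}\big(\mathbb P_0(\mathcal A)+\mathbb P_1(\mathcal A^c)\big).\tag{17}$$

*Open-loop algorithms.* Here $\mathbb P_0(\mathcal A)=\mathbb P_1(\mathcal A)$. Taking $m=\lfloor e^{-41}T\rfloor$ makes (17) of order $T$.

*General algorithms.* Given the same history and decision, the two Bernoulli means lie in $[\frac18,\frac34]$ and differ by at most $10^4\rho\delta/4$. The relative entropy between Bernoulli laws with means $r$ and $r'$ is at most $(r-r')^2/(r'(1-r'))$. By the chain rule, the relative entropy between the laws of the first $t^*$ slots is at most

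$$t^*(10^4\rho\delta)^2=O(\rho^2m^3/T^2).$$

Take $m=\lfloor c_0(T\ln T)^{2/3}\rfloor$. For large $T$ we have $1/\ln T\le\rho\le4/\ln T$. So the relative entropy is at most $1/2$ when $c_0$ is a small enough absolute constant.

Pinsker's inequality then gives $\mathbb P_0(\mathcal A)+\mathbb P_1(\mathcal A^c)\ge1/2$. By (17), the regret on one of the two instances is $\Omega(T^{2/3}/(\ln T)^{1/3})$. ∎
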